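# Faster Exact Algorithms for Competitive Division of Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact computation of competitive allocations of $m$ divisible chores among $n$ agents with additive utilities and arbitrary budgets. Brânzei and Sandomirskiy computed all competitive utility profiles in $O(m^{n(n-1)/2+3})$ operations for fixed $n$. Cell enumeration later made the exponent linear in $n$.

For fixed $n\ge 3$, we list all competitive utility profiles in $O(m^{n-1})$ operations by a strongly polynomial algorithm. This is optimal in the worst case.

We then show that one competitive allocation can be found much faster than the whole list. For fixed $n\ge3$ and $\beta$-bit integer data, a randomized algorithm finds one in expected time $m^{(n-1)/2}\,\mathrm{poly}(\beta,\log m)$, which is nearly linear in $m$ for three agents. If the disutilities are integers between $1$ and $V$, a deterministic algorithm finds one in time $n^{2n}V^5$ times a fixed polynomial in the input length.

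All three results have counterparts with the number of chores as the parameter.

## List of Symbols

| Symbol | Meaning |
|---|---|
| $d_{ij},\ B_i,\ q_j$ | Absolute values of the values, budgets, and prices |
| $\tau_i$ | Pay of agent $i$ per unit of disutility |
| $k,\ M$ | $\min\{n,m\}$ and $\max\{n,m\}$ |
| $N$ | $\binom{n+m-2}{n-1}$, the number of admissible trees |
| $D$ | $\sum_{t\ge0}\binom{n-1}{t}\binom{m-1}{t}2^t$, the number of admissible forests |
| $\tilde d,\ c$ | The perturbed disutilities and their logarithms |

## 1 Introduction

The competitive rule divides chores by paying for them in virtual money. Each agent must earn a prescribed amount and picks the least painful way to do so. Prices are set so that every chore gets done. The outcome is Pareto optimal, and it is envy-free when budgets are equal.

For goods, the analogous rule solves a convex program. For chores, the competitive utility profiles are the critical points of the Nash social welfare on the Pareto frontier, and there can be many of them [BMSY17, BMSY19]. Finding even one is CLS-complete [KMN26, LMTYZ26]. Exact algorithms for general values therefore rely on the number of agents or chores being small. They inspect every face of the Pareto frontier, or every cell of a finer decomposition, and solve a flow problem there [BS24, GM20].

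This leaves two questions. What does it cost to list all the outcomes? And must we pay that cost if we want only one?

### 1.1 Our Contributions

All values and budgets are strictly negative. We write $k=\min\{n,m\}$ and $M=\max\{n,m\}$, and we exclude the trivial case $k=1$. The numbers $N$ and $D$ are defined in the List of Symbols.

**Theorem 1 (Main Theorem, All Outcomes).** *A deterministic algorithm lists every competitive utility profile (if $n\le m$) or every competitive price vector (if $m<n$) exactly once. It uses polynomial space and*
$$O(k^4D+k^2M\log M)$$
*arithmetic operations and comparisons, where $D\le(1+\sqrt2)^{n+m-2}$. With $O(n+m)$ further operations per outcome, it gives the full output: the utility profile, the prices, and an allocation.*

*For fixed $k\ge3$, the algorithm is strongly polynomial and uses $O(M^{k-1})$ operations, or $O(M^k)$ with full output. Both bounds are optimal in the worst case.*

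**Theorem 2 (One Outcome).** *Suppose the values and budgets are integers of at most $\beta$ bits. A randomized algorithm that never errs finds an exact competitive allocation and its prices in expected time*

- *(a) $\sqrt N\cdot\mathrm{poly}(n,m,\beta)\le 2^{(n+m)/2}\,\mathrm{poly}(n,m,\beta)$, for all $n$ and $m$;*
- *(b) $M^{(k-1)/2}\cdot\mathrm{poly}(\beta,\log M)$, for every fixed $k\ge3$.*

**Theorem 3 (One Outcome, Bounded Values).** *Suppose the values lie in $\{-1,\dots,-V\}$ and the budgets are arbitrary negative rationals. A deterministic algorithm finds an exact competitive allocation and its prices in time $k^{2k}V^5$ times a polynomial in the input length. The degree of this polynomial is an absolute constant.*

For fixed $n\ge3$, the dependence on $m$ compares as follows.

| Method | Output | Time |
|---|---|---|
| Two-agent subproblems [BS24] | all profiles | $O(m^{n(n-1)/2+3})$ |
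| Cell enumeration [GM20] | all profiles | $m^{n+O(1)}$ |
| Theorem 1 | all profiles | $O(m^{n-1})$, optimal |
| Theorem 2 (randomized) | one allocation | $m^{(n-1)/2}\,\mathrm{poly}(\beta,\log m)$ |
| Theorem 3 (integer values up to $V$) | one allocation | polynomial in $m$ and $V$, of degree independent of $n$ |

Any method that spends linear time on each face needs $\Omega(m^n)$ operations. So Theorem 1 saves at least a factor of $m$ over such methods, and Theorem 2 halves the exponent that remains. Theorem 3 removes $n$ from the exponent for polynomially bounded integer values, a class that still contains problems with $\Omega(m^{n-1})$ competitive profiles. We do not claim strong polynomiality or optimality in Theorems 2 and 3.

***Overview of the algorithms.*** After a perturbation, the relevant faces of the Pareto frontier correspond to forests on the agents and chores. Suppose $n\le m$. We generate the spanning trees among these forests by inserting agents one at a time. A single sweep performs all insertions of one agent into one tree. For each new tree, the sweep produces $O(n^2)$ numbers, and these suffice to test its forests for competitiveness. The last level of trees is never written down, and no maximum flow is computed.

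To find one equilibrium, we move between trees while a potential increases. In Theorem 2, we start from the best of about $\sqrt N$ random trees. In Theorem 3, we show that every $k^{k-2}$ consecutive moves change the prices, and hence the potential, by a definite amount.

***Our method and existing techniques.*** The scheme of computing one candidate per graph and testing it comes from [BS24]. The description and count of the trees and forests (Lemmas 6–8) are classical. They appear for dual transportation polyhedra [BR84], tropical complexes [DS04], and products of simplices [Pos09]. Our proofs of them use the strongly feasible trees of [Cun76]. Consumption graphs were built agent by agent in [SS22], and canonical parents are the idea of reverse search [AF96].

Our potential is the dual objective of [CKMN24]. The move in Theorem 3 is the difference-of-convex step of [CJS24] without regularization. Sampling before a local search is due to Aldous [Ald83].

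The new ingredients are the sweep with its short summaries, the use of sampled trees to find market equilibria, and the packing argument behind Theorem 3.

**Organization of the paper.** Section 2 introduces the tools. Section 3 proves Theorem 1 using the subroutines of Sections 4 and 5. Section 6 proves Theorems 2 and 3, and Section 7 lists open problems.

### 1.2 Related Work

**Few agents or few chores.** The cases $n=2$ and $m=2$ were analyzed in [BMSY19], and all fixed $n$ or $m$ in [BS24]. Garg and McGlaughlin [GM20] handled mixtures of goods and chores by cell enumeration, a technique used for goods in [DK08]. This was extended to separable piecewise-linear concave utilities in [GMHS23]. These models are more general than ours.

**Many agents and many chores.** Approximate equilibria can be computed in time polynomial in the input length and the inverse accuracy [BCM22, CGMM22, CKMN24, CJS24]. Exact polynomial algorithms are known for matrices of rank at most two [KMN26].

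Closest to Theorem 3 is the exact algorithm of [CGMM22] for disutilities that are powers of $1+\alpha$ with polynomially bounded exponents. Its time is polynomial in $n$, $m$, and $1/\alpha$. In that setting, distinct products of disutilities differ by a factor of at least $1+\alpha$. Products of $k$ integers up to $V$ are only guaranteed to differ by a factor of about $1+V^{-k}$, so a different argument is needed.

## 2 Preliminaries

### 2.1 The competitive rule

A chore division problem consists of values $v_{ij}<0$ and budgets $b_i<0$, for agents $i\in[n]$ and chores $j\in[m]$. We work with $d_{ij}=-v_{ij}$ and $B_i=-b_i$.

An allocation is a matrix $z\ge0$ with $\sum_i z_{ij}=1$ for all $j$. It gives agent $i$ the utility $u_i=-\sum_jd_{ij}z_{ij}$. It is *competitive* at prices $p=-q$, where $q\in\mathbb R^m_{>0}$, if each bundle $z_i$ maximizes the utility of $i$ among the non-negative bundles with $\sum_jq_jz_{ij}\ge B_i$.

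A pair $(\tau,q)\in\mathbb R^n_{>0}\times\mathbb R^m_{>0}$ is *feasible* if $q_j\le\tau_id_{ij}$ for all $i,j$. The edge $(i,j)$ is *tight* if equality holds. If every agent and every chore has a tight edge in a feasible pair, then
$$q_j=\min_i\tau_id_{ij},\qquad \tau_i=\max_j q_j/d_{ij}.\tag{1}$$
A feasible pair is an *equilibrium* if some matrix $f\ge0$ supported on tight edges satisfies $\sum_jf_{ij}=B_i$ and $\sum_if_{ij}=q_j$. The next lemma is standard [BMSY19, BS24].

**Lemma 4.** *Equilibria correspond bijectively to competitive utility profiles, by $u_i=-B_i/\tau_i$, and to competitive price vectors, by $p=-q$. The allocation $z_{ij}=f_{ij}/q_j$ is competitive with this profile and these prices.*

*Proof.* Given $q$, put $\tau_i=\max_jq_j/d_{ij}$. The least disutility at which agent $i$ can earn $B_i$ is $B_i/\tau_i$. It is attained exactly by the bundles that earn $B_i$ and use only tight edges. By (1), each of $u$, $\tau$, and $q$ determines the other two. ∎

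### 2.2 Rows, columns, and flows

Consider the complete bipartite graph on agents and chores. We call the nodes of the smaller side *rows* $a\in[k]$, taking the agents if $n=m$. The other nodes are *columns* $\ell\in[M]$.

Put $x_i=1/\tau_i$ for agents and $x_j=q_j$ for chores. Feasibility then takes the symmetric form
$$x_ax_\ell\le d_{a\ell}.$$
The *masses* of a pair are $\mu_i=B_i$ for agents and $\mu_j=q_j$ for chores.

For a vector $\mu$ on the nodes, the *excess* of a node set is the sum of $\mu$ over its rows minus the sum over its columns. The set is *balanced* if its excess is zero. A *flow with marginals $\mu$* is a real function on edges whose sum at each node $\nu$ is $\mu_\nu$.

A forest carries such a flow if and only if all its components are balanced, and the flow is then unique. Its value on an edge $(a,\ell)$ is the excess of the component containing $a$ after that edge is deleted.

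Let $F$ be a spanning forest with no isolated nodes. Requiring its edges to be tight determines $(\tau,q)$ on each component up to a common factor. Requiring the component to be balanced fixes this factor. We call the resulting pair the *candidate* of $F$. The *candidate flow* is the flow on $F$ whose marginals are the masses of the candidate.

### 2.3 Admissible forests

To remove ties, put
$$\tilde d_{a\ell}=d_{a\ell}\,(1+\varepsilon\,\ell M^a),\qquad c_{a\ell}=\log\tilde d_{a\ell}.$$
Give the edges of a simple cycle alternating signs. The signed sum of $c$ is $\log\pi+\varepsilon\sigma+O(\varepsilon^2)$, where $\log \pi$ is the signed sum of $\log d$ and $\sigma$ is the signed sum of the integers $\ell M^a$.

Each row $a$ of the cycle contributes to $\sigma$ a term $hM^a$ with $1\le|h|\le M-1$. The largest row outweighs all the others, so $\sigma\ne0$. We fix $\varepsilon>0$ small enough that the following holds.

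> **(P)** On every simple cycle, the signed sum of $c$ has the sign of $\log\pi$ if $\pi\ne1$, and the sign of $\sigma$ otherwise.

A *dual vector* is a vector $y$ on the nodes with $y_a+y_\ell\le c_{a\ell}$ for all edges. Let $G(y)$ be the graph of the edges where equality holds. By (P), it is a forest.

**Definition 5.** An *admissible forest* is a spanning subgraph of some $G(y)$ that has no isolated nodes. An *admissible tree* is a connected admissible forest.

An admissible tree equals $G(y)$ for a vector $y$ that is unique up to adding a constant on the rows and subtracting it on the columns.

The candidate of an admissible tree is feasible. Indeed, the slack of an edge outside the tree is a signed sum along a cycle. This sum is positive for $c$, so by (P) it is non-negative for $\log d$.

We root every spanning tree at row $1$. A *row edge* joins a non-root row to its parent, and a *column edge* joins a column to its parent. A row edge is *optional* if its row has a child. The next four lemmas are proved in Appendix A.

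**Lemma 6.** *Let $\mu$ be positive with total excess zero. Exactly one non-negative flow with marginals $\mu$ has an admissible forest as its support. This flow minimizes the cost $\sum c_{a\ell}f_{a\ell}$ among the non-negative flows with these marginals.*

**Lemma 7.** *Let $\mu\ge0$ be integral with total excess zero, and positive on the root and on all columns. There is exactly one admissible tree $T(\mu)$ whose flow with marginals $\mu$ is at least $0$ on row edges and at least $1$ on column edges. For rational $\tilde d$, this tree can be computed in time polynomial in the length of $\tilde d$ and $\mu$.*

**Lemma 8.**

- *(a) Counting the children of each row gives a bijection from admissible trees to vectors $\kappa\in\mathbb Z^k_{\ge0}$ with $\kappa_1\ge1$ and $\sum_a\kappa_a=M$. The tree of $\kappa$ is $T(\mu)$ with $\mu_a=\kappa_a$ and $\mu_\ell=1$. There are $N$ admissible trees.*
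- *(b) Deleting any set of optional edges from an admissible tree gives an admissible forest. Every admissible forest arises in this way exactly once.*
- *(c) There are $D$ admissible forests, and*
$$D=\sum_{s=0}^{k-1}\binom{k-1}{s}\binom{M-1+s}{k-1}\le\min\{2^{k-1}N,\ (1+\sqrt2)^{n+m-2}\}.\tag{2}$$

**Lemma 9.** *Suppose all $d_{ij}$ and $B_i$ are integers in $[1,W]$. Put $H=(2WM^{k+1})^{4k+2}$ and $\varepsilon=1/H$. Then (P) holds, and every admissible tree $T$ has the following properties.*

- *(a) If the candidate flow of $T$ for the matrix $\tilde d$ is non-negative, then so is its candidate flow for $d$. In that case its candidate for $d$ is an equilibrium.*
- *(b) The candidate prices $q_j$ of $T$ for $\tilde d$, scaled to sum to one, are fractions with numerator and denominator at most $Z=M(2WH)^{4k}$.*

**Example.** Let $d=\begin{pmatrix}1&2\\2&1\end{pmatrix}$ and $B=(1,1)$. The admissible trees have the edge sets $\{11,12,22\}$ and $\{11,21,22\}$, with child counts $(2,0)$ and $(1,1)$. The only optional edge is $21$, and deleting it gives $\{11,22\}$. The three candidates have $q=(\frac23,\frac43)$, $(\frac43,\frac23)$, and $(1,1)$. All three are equilibria.

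## 3 Computing All Outcomes of the Competitive Rule

We first record the lower bound that the algorithm matches. It is proved in Appendix B.

**Lemma 10.** *For fixed $n\ge2$, there are problems with equal budgets and $\Omega(m^{n-1})$ equilibria. For fixed $m\ge2$, there are problems with $\Omega(n^{m-1})$ equilibria. In both families, all $d_{ij}$ and $B_i$ are integers bounded by $O(M^4)$.*

### 3.1 The algorithm and proof of Theorem 1

For a non-empty set $S$ of rows, an *$S$-tree* is an admissible tree of the submatrix of $c$ with rows $S$ and all columns. The proof of Lemma 8(a) applies to this submatrix. So there are $\binom{M+s-2}{s-1}$ such trees, where $s=|S|$. For $s=1$, the only one is a star.

A column of an $S$-tree is *private* if it has degree one, and *shared* otherwise. Deleting the private columns leaves the *core*, which has at most $s-1$ columns and $2s-2$ edges. A row is *pendant* if it has degree one in the core. If $s\ge2$, a pendant row exists, because the core is a tree in which no column is a leaf.

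The *summary* of a tree consists of three parts, $O(k^2)$ numbers in total:

- its core;
- for each row $a$, a sum $w_a$ over the private columns $\ell$ of $a$, namely $\sum d_{a\ell}$ if columns are chores and $\sum B_\ell$ if they are agents;
- for distinct rows $a,a'$, the minimum $\rho_{aa'}$ of $d_{a'\ell}/d_{a\ell}$ over the private columns of $a$, or $+\infty$ if there are none.

**Algorithm 1.** For each ordered pair of rows $(a,a')$, sort the columns by $c_{a\ell}-c_{a'\ell}$. Then call the following procedure on each of the $k$ stars.

> **Extend**$(T')$, where $T'$ is an $S$-tree and $|S|<k$. For each row $a\notin S$:
>
> 1. Compute the summaries of all trees obtained by inserting $a$ into $T'$ (Section 4).
> 2. Keep the trees in which $a$ is the largest pendant row.
> 3. If $|S|+1<k$, write down each kept tree in turn and call Extend on it.
> 4. Otherwise, go through every kept tree and every set of its optional edges. Test whether the forest obtained by deleting this set is accepted (Section 5). If it is, output its candidate.

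*Proof of Theorem 1.* We start with correctness. By Lemma 11, a tree with at least two rows is obtained in exactly one way by inserting its largest pendant row. By induction on $|S|$, every $S$-tree is reached exactly once. By Lemma 8(b), every admissible forest is tested exactly once. By Lemma 13, every equilibrium is output exactly once.

The test returns $x$ on the rows. This gives the utilities $u_i=-B_ix_i$ if rows are agents, and the prices if rows are chores.

We now count operations. Sorting costs $O(k^2M\log M)$. The tests cost $O(k^2D)$ by Lemmas 8(c) and 14. By Lemma 12, steps 1 and 2 cost $O(k^2M)$ per pair $(T',a)$. This also covers writing down $T'$.

The number of pairs $(T',a)$ with $|S|=s$ is
$$P_s=\binom ks(k-s)\binom{M+s-2}{s-1}=k\binom{k-1}{s}\binom{M+s-2}{s-1}.$$
Since $1\le s\le k-1\le M-1$, we have
$$M\binom{M+s-2}{s-1}\le s\binom{M-1+s}{s}\le k\binom{M-1+s}{k-1}.$$
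By (2), $M\sum_sP_s\le k^2D$. So all calls together cost $O(k^4D)$. The cost of the full output is given by Lemma 14.

The recursion has depth at most $k$ and stores $O(k^2M)$ numbers per level. For rational input, these numbers have polynomial length by Lemmas 12 and 14.

For fixed $k\ge3$, we have $D=O(M^{k-1})$ by (2), and this bound absorbs the sorting. By Lemma 10, there can be $\Omega(M^{k-1})$ equilibria. The full output has at least $M$ numbers for each of them. Hence both bounds are optimal. ∎

## 4 Generating admissible trees

Let $T'=G(y)$ be an $S$-tree and let $a\notin S$. Put $\theta_\ell=c_{a\ell}-y_\ell$. A difference $\theta_\ell-\theta_{\ell'}$ is the signed sum of $c$ on the cycle formed by $a$ and the path from $\ell$ to $\ell'$ in $T'$. So the numbers $\theta_\ell$ are distinct. List the columns as $\ell_1,\dots,\ell_M$ in increasing order of $\theta$.

Call $r\in[M]$ *valid* if $\ell_1,\dots,\ell_{r-1}$ are private in $T'$. For valid $r$, the *insertion* $T'[a,r]$ detaches $\ell_1,\dots,\ell_{r-1}$ from their rows and joins $a$ to $\ell_1,\dots,\ell_r$.

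**Lemma 11.** *For fixed $S$ and $a\notin S$, the map $(T',r)\mapsto T'[a,r]$ is a bijection onto the set of $(S\cup\{a\})$-trees in which $a$ is pendant.*

*Proof.* Set $y_a=\theta_{\ell_r}$ and replace each $y_\ell$ by $\min\{y_\ell,\,c_{a\ell}-y_a\}$. This gives a dual vector whose graph is $T'[a,r]$. The graph is connected because only leaves were detached. The only shared neighbor of $a$ is $\ell_r$, so $a$ is pendant.

Conversely, let $a$ be pendant in $T=G(y)$. Removing $a$ and its private columns leaves a connected graph $T_0$ that contains $S$. Define $y'=y$ on $S$ and
$$y'_\ell=\min_{a'\in S}(c_{a'\ell}-y_{a'}).$$
Then $y'=y$ on the columns of $T_0$, so $T'=G(y')$ contains $T_0$. Each removed column has a neighbor in $T'$. It has only one, since $T'$ is a forest and $T_0$ is connected. Thus $T'$ is an $S$-tree in which the removed columns are private.

The number $\theta_\ell=c_{a\ell}-y'_\ell$ is less than $y_a$ for the removed columns. It equals $y_a$ for the shared neighbor of $a$ and exceeds $y_a$ for all other columns. Hence $T=T'[a,r]$, where $r$ is the degree of $a$.

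Finally, an insertion does not change the dual vector on $S$, and these values determine $T'$. So the pair $(T',r)$ is unique. ∎

**Lemma 12.** *Given the sorted lists, $T'$, and $a$, the summaries of all trees $T'[a,r]$ can be computed in $O(k^2M)$ operations. For rational input, all numbers involved are rationals of polynomial length.*

*Proof.* We store a signed sum of entries of $c$ as a pair $(\pi,\sigma)$: the corresponding product of the numbers $d_{a\ell}^{\pm1}$, and the signed sum of the integers $\ell M^a$. Every comparison of such sums, here and in the initial sorting, asks for the sign of a simple cycle. By (P), it takes $O(1)$ operations on the pairs. No logarithm and no value of $\varepsilon$ is needed. Paths have at most $2k$ edges, so the pairs have polynomial length.

Compute $y$ by traversing $T'$, and assign each column to one of its neighbors. For the columns assigned to $a'$,
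$$\theta_\ell=(c_{a\ell}-c_{a'\ell})+y_{a'}.$$
Their order can therefore be read from the sorted list of the pair $(a,a')$. Extracting and merging these lists gives $\ell_1,\dots,\ell_M$ in $O(kM)$ operations.

In $T'[a,r]$, the private columns of $a$ are $\ell_1,\dots,\ell_{r-1}$. The private columns of $a'\in S$ are its private columns in $T'$ that come after position $r$. So each $w$ and each $\rho$ is a sum or a minimum over a prefix or a suffix of the list. One forward pass and one backward pass compute them for all $r$ in $O(k^2M)$ operations.

The core of $T'[a,r]$ is the core of $T'$ together with $a$, $\ell_r$, and the edges at $\ell_r$. It is written down in $O(k)$ operations for each $r$. ∎

## 5 Checking a forest. Recovering allocations and prices

An admissible forest is *accepted* if its candidate is feasible and its candidate flow is strictly positive on every edge. Both conditions refer to the original matrix $d$.

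**Lemma 13.** *The candidate of an accepted forest is an equilibrium. Every equilibrium is the candidate of exactly one accepted forest.*

*Proof.* The first claim holds by definition.

For the second, take an equilibrium $x$ with masses $\mu$ and an equilibrium flow $f^*$. Let $f$ be the flow of Lemma 6 for $\mu$, and let $F$ be its support.

The difference $f^*-f$ is a non-negative combination of signed simple cycles whose negative edges lie in $F$. Since $f$ has minimum cost, each of these cycles has non-negative cost for $c$. By (P), it also has non-negative cost for $\log d$. The two flows have the same marginals, so
$$\sum_{a,\ell}f_{a\ell}\log\frac{d_{a\ell}}{x_ax_\ell}\le\sum_{a,\ell}f^*_{a\ell}\log\frac{d_{a\ell}}{x_ax_\ell}=0.$$
Every term on the left is non-negative. Hence all edges of $F$ are tight. The components of $F$ are balanced because it carries $f$. So the equilibrium is the candidate of $F$, and $F$ is accepted.

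Any accepted forest with this candidate is the support of a non-negative flow with marginals $\mu$. By Lemma 6, it equals $F$. ∎

**Lemma 14.** *Given the summary of an admissible tree, its optional edges can be found in $O(k)$ operations. For a forest obtained by deleting some of them, $O(k^2)$ operations suffice to decide whether it is accepted and to compute its candidate on the rows. In Algorithm 1, the full output takes $O(M)$ further operations. For rational input, all numbers have polynomial length.*

*Proof.* The parent of a non-root row is a shared column, so all row edges lie in the core. A row $a$ has a child if it has one in the core or if $w_a>0$. This identifies the optional edges.

The private columns of $a$ remain attached to $a$ in the forest, and they have $x_\ell=d_{a\ell}/x_a$. Their total mass is $w_a/x_a$ if they are chores and $w_a$ if they are agents. Replace them by one leaf of this mass. The candidate and its flow on the core are then computed on a forest with $O(k)$ nodes. The flow into a private column equals its mass, so it is positive.

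We check feasibility directly on the $O(k^2)$ edges between rows and shared columns. For the private columns of $a$, it is equivalent to $x_{a'}\le\rho_{aa'}x_a$ for all $a'\ne a$.

For the full output, write down the forest from $T'$, $a$, $r$, and the deleted edges. Then compute its candidate and flow by traversal, and apply Lemma 4. The allocation has at most $n+m-1$ non-zero entries.

Each candidate value is a product along a path times a ratio of two sums over its component. Each flow value is a signed sum of masses. These numbers have polynomial length. ∎

## 6 Finding one competitive allocation

In this section we first make the data integral and choose $\varepsilon$ as in Lemma 9. We then scale the budgets so that $\sum_iB_i=1$, which only scales the equilibrium prices.

We use the following fact twice.

> **(F)** If two distinct positive fractions have numerators and denominators at most $Y$, then their logarithms differ by more than $1/Y^2$.

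Indeed, the larger fraction divided by the smaller equals $P/Q$ for integers $Q<P\le Y^2$, and $\log(P/Q)>1/P$.

### 6.1 The potential

A *state* is a feasible pair $X=(\tau,q)$ with $\sum_jq_j=1$. For two states $X$ and $X'$, put
$$\Phi(X)=-\sum_iB_i\log\tau_i,\qquad \delta(X,X')=\max_j\left|\log\frac{q'_j}{q_j}\right|.$$
If $\mu$ is the mass vector of $X$, define
$$\Lambda_X(X')=\sum_\nu\mu_\nu\log x'_\nu=\sum_jq_j\log q'_j-\sum_iB_i\log\tau'_i.$$
This expression makes sense for every pair $X'$. It does not change when $\tau'$ and $q'$ are multiplied by a common factor.

**Lemma 15.** *If $X$ and $X'$ are states with $\Lambda_X(X')\ge\Lambda_X(X)$, then*
$$\Phi(X')-\Phi(X)\ge\tfrac13\cdot\min_jq_j\cdot\min\{\delta(X,X'),1\}^2.$$

*Proof.* Put $t_j=\log(q'_j/q_j)$. By the assumption and the identity $\sum_jq_je^{t_j}=\sum_j q_j$,
$$\Phi(X')-\Phi(X)\ge-\sum_jq_jt_j=\sum_jq_j(e^{t_j}-1-t_j).$$
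It remains to use $e^t-1-t\ge\min\{t^2,1\}/3$, which holds for all real $t$. ∎

### 6.2 Sampling and pivoting: proof of Theorem 2

In this subsection, feasibility, tightness, candidates, and summaries refer to $\tilde d$. Let $X_T$ be the candidate of an admissible tree $T$. It is a state whose tight edges are exactly the edges of $T$. By (1), different trees have different price vectors.

Call $T$ *final* if its candidate flow is non-negative. By Lemma 9(a), it suffices to find a final tree. Put $\gamma=1/(3Z^5)$, so that $\log(1/\gamma)=\mathrm{poly}(k,\beta,\log M)$.

**Lemma 16.**

- *(a) Let $X$ be a state in which every column has a tight edge. An admissible tree $T$ with $\Phi(X_T)\ge\Phi(X)$ can be found in $O(k^2M)$ operations.*
- *(b) If an admissible tree $T$ is not final, a pivot gives an admissible tree $T'$ with $\Phi(X_{T'})\ge\Phi(X_T)+\gamma$. After a setup of $O(k^2M\log M)$ operations, each successive test and pivot takes $O(k^2+k\log M)$ operations on numbers of $\mathrm{poly}(k,\beta,\log M)$ bits.*

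*Proof.* Fix a state $X$ and compute all excesses with its masses. Let $U$ be a non-empty proper node set of non-negative excess. Then $U$ contains a row and its complement contains a column.

To *slide* $U$ in a feasible pair, multiply $x$ by $\lambda$ on the rows of $U$ and by $1/\lambda$ on its columns, where $\lambda\ge1$ is as large as feasibility allows. Only the edges from a row in $U$ to a column outside $U$ lose slack. So $\lambda$ is finite, and one such edge becomes tight. Edges within $U$ and within its complement are unaffected. The value of $\Lambda_X$ grows by $\log\lambda$ times the excess of $U$.

(a) The tight graph has at most $k$ components. While it is disconnected, slide a component of non-negative excess. One exists because the excesses sum to zero. Each slide takes $O(kM)$ operations and reduces the number of components. At the end, rescale the pair to a state and apply Lemma 15.

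(b) Let $X=X_T$, and let the edge $(a,\ell)$ have negative flow. Then $\ell$ is shared, and the component $U$ of $T-(a,\ell)$ containing $\ell$ has positive excess. Slide $U$. No edge from a row in $U$ to a column outside $U$ was tight, so $\lambda>1$. The edge $(a,\ell)$ becomes slack, and a new edge reconnects the two parts. We obtain an admissible tree $T'\ne T$.

By Lemma 9(b) and (F), we have $\min_jq_j\ge1/Z$ and $\delta(X_T,X_{T'})>1/Z^2$. Lemma 15 gives the gain $\gamma$.

To implement pivots, maintain the summary. For each ordered pair $(a,a')$, keep the private columns of $a$ in a balanced search tree ordered by $\tilde d_{a'\ell}/\tilde d_{a\ell}$. An edge of negative flow is found as in Lemma 14.

The entering edge minimizes $\tilde d_{a'\ell'}/(x_{a'}x_{\ell'})$ over rows $a'\in U$ and columns $\ell'\notin U$. It suffices to inspect the shared columns and the minima of the search trees. Only the columns of the leaving and entering edges can change status, which requires $O(k)$ updates. The entries of $H\tilde d$ are integers of $\mathrm{poly}(k,\beta,\log M)$ bits and paths have $O(k)$ edges, which gives the bound on lengths. ∎

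The *skeleton* of an admissible tree is the tree on the rows that joins each non-root row to its grandparent. If $a$ has parent $\ell$ and grandparent $a'$, then $x_a/x_{a'}=\tilde d_{a\ell}/\tilde d_{a'\ell}$. By Cayley's formula, there are at most $K=k^{k-2}$ skeletons.

An *$R$-sampler* draws a state in which every column has a tight edge, and it draws each $X_T$ with probability at least $1/R$. It also reports $\Phi$ with an error of at most $\gamma/3$. The state is represented by its values on the rows.

**Lemma 17.**

- *(a) There is an $N$-sampler with expected time $\mathrm{poly}(n,m,\beta)$ per sample.*
- *(b) For fixed $k$, there is a $KM^{k-1}$-sampler with expected time $\mathrm{poly}(\beta,\log M)$ per sample, after preprocessing in time $M\cdot\mathrm{poly}(\beta,\log M)$.*

*Proof.* (a) Draw a uniformly random vector $\kappa$ as in Lemma 8(a), and compute its tree by Lemma 7.

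(b) Draw a uniformly random tree on the rows, and label each edge with an independent uniform column. Set $x_1=1$ at the root, and require $x_a/x_{a'}=\tilde d_{a\ell}/\tilde d_{a'\ell}$ on an edge $\{a,a'\}$ labeled $\ell$. Put $x_\ell=\min_a\tilde d_{a\ell}/x_a$ and rescale the pair to a state. The labeled skeleton of $T$ produces $X_T$, so this state has probability at least $1/(KM^{k-1})$.

In terms of the values before rescaling,
$$\Phi=\log\sum_jq_j+\sum_iB_i\log x_i.$$
Let $C_a$ be the set of columns for which $a$ is the first row attaining the minimum. It is defined by the $k-1$ inequalities
$$\tilde d_{a'\ell}/\tilde d_{a\ell}\ge x_{a'}/x_a\qquad(a'\ne a),$$
which are strict for $a'<a$. The left-hand sides do not depend on the sample. So a sum of fixed weights over $C_a$ is an orthogonal range query in dimension $k-1$. In fixed dimension, range trees answer such a query in $\log^{O(1)}M$ operations, after $M\log^{O(1)}M$ operations of preprocessing [Ben80].

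If columns are chores, the only long sum in $\Phi$ is
$$\sum_jq_j=\sum_a\frac1{x_a}\sum_{\ell\in C_a}\tilde d_{a\ell}.$$
If columns are agents, it is
$$\sum_iB_i\log x_i=\sum_a\Big(\sum_{\ell\in C_a}B_\ell\log\tilde d_{a\ell}-\log x_a\sum_{\ell\in C_a}B_\ell\Big).$$
In both cases $O(k)$ queries suffice. We round the weights $B_\ell\log\tilde d_{a\ell}$ to within $\gamma/(10M)$ and evaluate the other logarithms to within $\gamma/10$. This needs $\mathrm{poly}(\beta,\log M)$ bits. ∎

**Algorithm 2.** Draw $s=\lceil\sqrt R\,\rceil$ independent samples from an $R$-sampler, and choose the one with the largest reported potential. If it is not the state of a tree, apply Lemma 16(a). Pivot until the tree is final. Output its candidate and allocation for the original matrix $d$.

*Proof of Theorem 2.* The potential increases at each pivot, so the algorithm stops. Its output is correct by Lemma 9(a).

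The potential of the chosen sample is within $2\gamma/3$ of the largest sampled potential. Each pivot gains at least $\gamma$. So every pivot ends at a new tree whose potential exceeds that of all the samples.

Order the admissible trees by non-increasing potential. If one of the first $t$ trees is sampled, there are fewer than $t$ pivots. The probability that none of them is sampled is at most $(1-t/R)^s$. The expected number of pivots is therefore at most
$$\sum_{t=1}^{N}\left(1-\frac tR\right)^s\le\frac{R}{s+1}\le\sqrt R.$$

With $R=N$, Lemmas 16 and 17(a) give part (a). With $R=KM^{k-1}$ and fixed $k$, Lemmas 16 and 17(b) give the expected time $(M+M^{(k-1)/2})\cdot\mathrm{poly}(\beta,\log M)$. For $k\ge3$, this is part (b). ∎

### 6.3 Bounded values: proof of Theorem 3

We return to the original matrix, with entries $d_{ij}\in\{1,\dots,V\}$. Now $X_T$ denotes the candidate of an admissible tree for $d$. It is feasible by Section 2.3, and we call it a *tree state*. Different trees may have the same state.

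By (1), the prices in a tree state differ by a factor of at most $V$, and $1/(mV)\le\tau_i\le1$. Hence
$$\min_jq_j\ge\frac1{mV},\qquad 0\le\Phi\le\log(mV).\tag{3}$$

The next lemma bounds the number of tree states in any set of small diameter. Its diameter threshold does not depend on $k$.

**Lemma 18.** *A set of tree states with pairwise distances $\delta\le1/(2V^2)$ has at most $K=k^{k-2}$ elements.*

*Proof.* Choose a tree for each state in the set. It suffices to show that two states $X,X'$ whose trees have the same skeleton are equal.

By (1), $|\log x_\nu-\log x'_\nu|\le\delta(X,X')$ for every node $\nu$. Let $\{a,a'\}$ be an edge of the skeleton. Both $x_a/x_{a'}$ and $x'_a/x'_{a'}$ are ratios of two entries of $d$, and their logarithms differ by at most $1/V^2$. By (F), they are equal.

Thus $x$ and $x'$ are proportional on the rows. By (1) and the normalization of prices, $X=X'$. ∎

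**Algorithm 3.** Start from any admissible tree $T$, obtained from Lemma 8(a). Let $\mu$ be the mass vector of $X_T$, scaled to integers, and compute $T'=T(\mu)$. If $X_{T'}=X_T$, output this state and the candidate flow of $T'$. Otherwise replace $T$ by $T'$ and repeat.

*Proof of Theorem 3.* Put $X=X_T$. Let $f$ be the flow on $T'$ whose marginals are the masses of $X$. It is non-negative by Lemma 7. If $X_{T'}=X$, then $f$ is supported on tight edges of $X$, so the output is an equilibrium.

In general, the edges of $T'$ are tight in $X_{T'}$ and $X$ is feasible. Therefore
$$\Lambda_X(X_{T'})=\sum_{a,\ell}f_{a\ell}\log d_{a\ell}\ge\Lambda_X(X).$$
By Lemma 15 and (3), a move of length $\delta$ raises $\Phi$ by at least $\min\{\delta,1\}^2/(3mV)$. Distinct tree states are at a positive distance, so no state is repeated before the algorithm stops.

Consider $K$ consecutive moves, of lengths $\delta_1,\dots,\delta_K$. They visit $K+1$ distinct states. By Lemma 18 and the triangle inequality, $\sum_t\delta_t>1/(2V^2)$. The same bound holds for $\sum_t\min\{\delta_t,1\}$. By the Cauchy–Schwarz inequality, these moves raise $\Phi$ by at least
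$$\frac1{3mV}\cdot\frac1K\cdot\frac1{4V^4}=\frac1{12KmV^5}.$$

By (3), the number of moves is at most $K+12K^2mV^5\log(mV)$. Every state is computed from a tree and the input, so it has polynomial length. By Lemma 7, each move takes polynomial time. Since $K^2\le k^{2k}$, the theorem follows. ∎

## 7 Concluding remarks

Theorem 1 determines the worst-case cost of listing the outcomes for every fixed $k\ge3$. For a single outcome, three questions remain open.

**Determinism.** Can the exponent $(k-1)/2$ be reached without randomness, or by a strongly polynomial algorithm?

**Large values.** Can the factor $V^5$ in Theorem 3 be replaced by a polynomial in $\log V$? CLS-completeness does not by itself exclude this, since the dependence on $k$ may be exponential.

**Mixed problems.** Do the same bounds hold for mixtures of goods and chores?

## Appendix A. Properties of admissible forests

*Proof of Lemma 6.* A minimum-cost non-negative flow exists. By linear programming duality, a non-negative flow has minimum cost if and only if it is supported on some $G(y)$. In that case, every minimum-cost flow is supported on the same $G(y)$. This graph is a forest, so the flow is unique. Its support has no isolated nodes because $\mu>0$. ∎

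*Proof of Lemma 7.* Obtain $\mu'$ from $\mu$ by adding $1/k$ at each non-root row and subtracting $(k-1)/k$ at the root. Then $\mu'$ is positive and has total excess zero.

On any spanning tree, let $g$ and $g'$ be the flows with marginals $\mu$ and $\mu'$. The flow $g$ is integral. If $s$ rows lie below an edge, then:

- $g'=g+s/k$ on a row edge, where $1\le s\le k-1$;
- $g'=g-s/k$ on a column edge, where $0\le s\le k-1$.

So the condition of the lemma is equivalent to $g'>0$ on all edges. By Lemma 6, at most one admissible tree satisfies it.

Now take the support of the minimum-cost flow for $\mu'$. A component without the root would contain between $1$ and $k-1$ rows. Its excess would not be an integer, although it must be zero. So the support is connected, and it is the required tree.

The scaling algorithm of [EK72] solves the transportation problem with marginals $k\mu'$ by polynomially many shortest-path computations. With the Bellman–Ford algorithm, these only compare signed sums of polynomially many costs. We compare the corresponding products of the rationals $\tilde d_{a\ell}^{\pm1}$ instead. ∎

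*Proof of Lemma 8.* (a) Take $\mu_a=\kappa_a$ and $\mu_\ell=1$. A flow with these marginals satisfies the condition of Lemma 7 if and only if it is $1$ on column edges and $0$ on row edges. This holds if and only if the child counts are $\kappa$. The number of vectors $\kappa$ is $\binom{M+k-2}{k-1}=N$.

(b) Deleting a set of row edges leaves no isolated node if and only if all these edges are optional. This proves the first claim.

Let $F$ be an admissible forest and let $\mu$ be its degree vector. The indicator of $F$ is a flow with marginals $\mu$. By Lemma 6, it equals the flow on $T(\mu)$. So $F$ is contained in $T(\mu)$ and contains all its column edges. Conversely, if $F$ arises from an admissible tree $T$ by deleting row edges, then $T$ satisfies the condition of Lemma 7 for $\mu$. Hence $T=T(\mu)$.

(c) A tree has $t$ optional edges exactly when $\kappa$ has $t$ positive non-root entries. There are $\binom{k-1}t\binom{M-1}t$ such vectors. By (b), the number of forests is $D$, and $D\le2^{k-1}N$.

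The number $D$ is the coefficient of $\zeta^{k-1}$ in $(1+\zeta)^{M-1}(2+\zeta)^{k-1}$. Expanding $2+\zeta$ as $1+(1+\zeta)$ gives the sum in (2). Dividing the polynomial by $\zeta^{k-1}$ and setting $\zeta=\sqrt2$ gives the last bound. ∎

*Proof of Lemma 9.* Consider a non-zero integer polynomial in $\varepsilon$ whose coefficients have absolute sum less than $H$. At $\varepsilon=1/H$, it has the sign of its lowest non-zero coefficient. Each entry of $\tilde d$ is an integer polynomial in $\varepsilon$ with coefficient sum at most $A=2WM^{k+1}$, and $H=A^{4k+2}$.

For a simple cycle, subtract the product of $\tilde d$ over the negative edges from the product over the positive edges. The coefficients have absolute sum at most $2A^k<H$. The constant term has the sign of $\log\pi$. If it is zero, the linear term is a positive multiple of $\sigma$. This proves (P).

Let $T$ be an admissible tree. Make its edges tight for $\tilde d$, with $x=1$ at the root. Each price is then an alternating product along a path of at most $2k-1$ edges. Only edges of the core (Section 3.1) occur in denominators. Multiply all prices by the product of the at most $2k-2$ core entries. The resulting numbers $\hat q_j$ are products of at most $4k$ entries of $\tilde d$.

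Each entry of $\tilde d$ lies in $[1,2W]$ and is a multiple of $1/H$. So $H^{4k}\hat q_j$ is a positive integer of size at most $(2WH)^{4k}$. This proves (b).

Let $U$ be one side of an edge of $T$. The candidate flow on this edge is a positive multiple of
$$\pm\Big(\sum_{i\in U}B_i\cdot\sum_j\hat q_j-\sum_iB_i\cdot\sum_{j\in U}\hat q_j\Big),$$
where the choice of sign does not depend on $\varepsilon$. This is an integer polynomial whose coefficients have absolute sum at most $2M^2WA^{4k}<H$. Its constant term is the same expression for $d$. So a flow value that is negative for $d$ is also negative for $\tilde d$. Since the candidate for $d$ is feasible, (a) follows. ∎

## Appendix B. Problems with many equilibria

*Proof of Lemma 10 for fixed $n$.* Let $L=\lfloor(m-n)/(n(n-1))\rfloor$ and $E=Cm^2$, where $C$ is a sufficiently large absolute integer constant. All budgets are $B_i=1$. There are two kinds of chores.

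- Each agent has a personal chore, with disutility $E$ for her and $2E$ for the others.
- For each pair $i<i'$ and each $h\in\{\pm\frac12,\dots,\pm(L-\frac12)\}$, there is a chore with disutility $1+nh/E$ for $i$, disutility $1$ for $i'$, and disutility $2$ for the others.

To reach exactly $m$ chores, split one personal chore into proportional pieces with integer disutilities.

Fix $\xi\in\{0,\dots,L\}^n$ with $\xi_n=0$. Give each agent her personal chore. Give the chore $(i,i',h)$ to $i$ if $h<\xi_i-\xi_{i'}$, and to $i'$ otherwise. Each agent $i$ then gets $L+\xi_i-\xi_t$ chores from her pair with agent $t$. Her disutility is
$$U_i=E+(n-1)L+n\xi_i-\sum_t\xi_t+O(n^2L^2/E).$$
Since $nL\le m$, this gives
$$E\,(U_i/U_{i'}-1)=n(\xi_i-\xi_{i'})+O(1/C).\tag{4}$$

Put $\tau_i=1/U_i$ and $q_j=\min_i\tau_id_{ij}$. For the chore $j=(i,i',h)$, the inequality $\tau_id_{ij}<\tau_{i'}d_{i'j}$ is equivalent to $nh<E(U_i/U_{i'}-1)$. Since $h$ is a half-integer, (4) shows that this holds exactly when $h<\xi_i-\xi_{i'}$. All ratios $U_i/U_{i'}$ are close to $1$, so the agents with disutility $2$ or $2E$ never attain the minimum.

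Thus every chore is assigned along a tight edge, and agent $i$ earns $\tau_iU_i=1$. So the pair is an equilibrium. By (4), different vectors $\xi$ give different equilibria, and there are $(L+1)^{n-1}=\Omega(m^{n-1})$ of them. Multiplying $d$ by $2E$ makes its entries integers of size $O(m^4)$. ∎

*Proof of Lemma 10 for fixed $m$.* Let $L=\lfloor(n-1)/(m-1)\rfloor$ and $E=2n^2$. For each $j<m$ and $t\in[L]$, there is an agent $(j,t)$ with budget $1$ and disutility $t-\frac12$ for chore $j$. The remaining agents have positive integer budgets that sum to $E$. Every agent has disutility $E$ for chore $m$, and all other disutilities equal $2L$.

For $\xi\in[L]^{m-1}$, put $q_j=\xi_j$ for $j<m$ and $q_m=E+\sum_{j<m}(L-\xi_j)$. The disutility per unit of pay is:

- in the interval $(1-\frac1{2L},\,1]$ for chore $m$;
- at most $1-\frac1{2L}$ for agent $(j,t)$ and chore $j$, if $t\le\xi_j$;
- greater than $1$ in all other cases.

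So exactly $\xi_j$ agents, each with budget $1$, choose chore $j<m$. All other agents choose chore $m$, and the market clears. This gives $L^{m-1}=\Omega(n^{m-1})$ equilibria. Doubling $d$ makes its entries integers. ∎
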